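# A Telescoping Proof of Shibuya's Characterization of Cycle-Free Factor Graphs

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Mooij and Kappen proved that the sum-product algorithm converges when a matrix $A$, built from the strengths of the factors, has spectral radius less than one. Shibuya showed that if all strengths equal one, this condition holds only for factor graphs without cycles. We prove his theorem from two one-line identities, which show that the rows of $A-\mathrm{Id}$ along a cycle have alternating sum zero. Unit strength is needed only for the factors on that cycle. We also give short proofs of the converse and of the application to decoding binary linear codes.

***key words:*** *sum-product algorithm, factor graph, spectral radius, non-backtracking matrix, sum-product decoding*

## 1. Introduction

The sum-product algorithm [4] computes exact marginals on a factor graph without cycles, but it may fail to converge on other graphs. Mooij and Kappen [6] guaranteed convergence under the condition $\rho(A)<1$. Here $\rho$ is the spectral radius, and $A$ is a weighted non-backtracking matrix (cf. [9]) whose weights measure the strengths of the factors.

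Shibuya [7, Theorem 2] proved that if all strengths equal one and the graph has a cycle, then $1$ is an eigenvalue of $A$, so the condition fails. Since parity checks have strength one, the condition says nothing about decoding on graphs with cycles. His proof first treats a graph consisting of a single cycle. It then renumbers the edges around a minimal cycle, splits $A$ into blocks, and analyzes the rows outside the cycle to verify an eigenvector.

We know of two shorter routes to this theorem.

1. Martin, Lasgouttes and Furtlehner [5, Lemma A.1(i)] showed that the same zero-one matrix fixes every *divergenceless* vector, that is, every edge function summing to zero at each node. This route has three steps: build a vector $w$ from the cycle, check that it is divergenceless, and evaluate the double sum over neighbors in every row of $Aw$. For ordinary graphs, the link between cycles and the eigenvalue $1$ is classical; see [1], [2], [8].
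2. A standard argument for nonnegative matrices observes that a cycle prevents $A^k\to0$. This needs a further result relating $\rho(A)$ to the powers of $A$, or to its principal submatrices [3, Sects. 5.6 and 8.1]. It gives $\rho(A)\ge1$, but not the eigenvalue $1$.

In this letter, we write down one entry of $A-\mathrm{Id}$ and observe that the rows along a cycle telescope. The proof contains no sum over neighbors, examines no row outside the cycle, and uses no spectral fact beyond the definition of $\rho(A)$.

The theorem and the alternating signs are due to [7]. Our argument is a transposed form of the first route, and the row dependence it uses can also be deduced from [5, Lemma A.1(i)]. Our contribution is to read that dependence directly from the entries. Relative to [5], which is already short, this is a modest shortcut rather than a new mechanism.

Section 2 fixes the notation, Sect. 3 proves the theorem, and Sect. 4 treats decoding. Section 5 concludes. None of our proofs relies on a cited result.

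## 2. The Condition of Mooij and Kappen

### 2.1 Factor Graphs and Messages

Let $x_1,\dots,x_n$ take values in finite sets $X_1,\dots,X_n$, with joint distribution

$$
p(x)=\frac1Z\prod_\mu\psi^\mu(x_\mu),\qquad x_\mu:=(x_i)_{i\in I_\mu}.
\tag{1}
$$

The product is finite, the factors $\psi^\mu$ are nonnegative, and $I_\mu\subseteq\{1,\dots,n\}$. The factor graph $G$ has a node for each factor $\mu$, a node for each variable $i$, and the edge set $E:=\{(\mu,i)\mid i\in I_\mu\}$. We write $N_j:=\{\nu\mid j\in I_\nu\}$.

The sum-product algorithm keeps one message on each edge and updates all of them simultaneously by

$$
\tilde m_{\mu\to i}(x_i)\propto\sum_{(x_j)_{j\in I_\mu\setminus\{i\}}}\psi^\mu(x_\mu)\prod_{j\in I_\mu\setminus\{i\}}\ \prod_{\nu\in N_j\setminus\{\mu\}}m_{\nu\to j}(x_j).
$$

We do not assume that $G$ is connected. A graph without cycles, called a tree in [7], is therefore called a *forest* here.

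### 2.2 The Spectral Condition for Convergence

As in [6], [7], we assume that no factor with two or more variables becomes identically zero when one of its variables is fixed.

For distinct $i,j\in I_\mu$, let $\psi^\mu_{\alpha\beta\gamma}$ be the value of $\psi^\mu$ when $x_i=\alpha$, $x_j=\beta$, and the remaining variables form the tuple $\gamma$. Given a positive array $h=(h_{\beta\gamma})$, each $\alpha\in X_i$ determines a probability distribution on $X_j$:

$$
q^h_\alpha(\beta):=\frac{\sum_\gamma\psi^\mu_{\alpha\beta\gamma}h_{\beta\gamma}}{\sum_{\beta',\gamma}\psi^\mu_{\alpha\beta'\gamma}h_{\beta'\gamma}}.
$$

The *strength* of $\psi^\mu$ between $i$ and $j$ is the supremum of the total variation distances between these distributions:

$$
N(\psi^\mu,i,j):=\sup_{h>0}\ \max_{\alpha,\alpha'}\ \frac12\sum_\beta\bigl|q^h_\alpha(\beta)-q^h_{\alpha'}(\beta)\bigr|\ \in[0,1].
\tag{2}
$$

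We say that $\psi^\mu$ has *unit strength* if $N(\psi^\mu,i,j)=1$ for all distinct $i,j\in I_\mu$. This holds vacuously for a single-variable factor.

The matrix $A$ has its rows and columns indexed by $E$, and its entries are

$$
A_{\mu\to i,\nu\to j}:=
\begin{cases}
N(\psi^\mu,i,j),&\text{if } j\in I_\mu,\ j\ne i\text{ and }\nu\ne\mu,\\
0,&\text{otherwise.}
\end{cases}
\tag{3}
$$

The following theorem explains the interest of $A$.

**Theorem 1:** [6, Theorems 4 and 5] In the setting above, suppose that all single-variable factors are positive. If $\rho(A)<1$, the sum-product algorithm converges to one and the same fixed point from all positive initial messages.

The next fact is also due to Mooij and Kappen. We include the standard argument.

**Proposition 1:** [6, Proof of Corollary 5] If $G$ is a forest, then $\rho(A)=0$.

(proof) By Eq. (3), a nonzero entry of $A^k$ yields a walk $i_0,\mu_0,i_1,\mu_1,\dots,i_k,\mu_k$ in $G$ with $i_{t+1}\ne i_t$ and $\mu_{t+1}\ne\mu_t$ for all $t$. The first repeated node of such a walk would close a cycle. In a forest the walk therefore has $2k+1$ distinct edges, so $A^k=0$ for $k\ge|E|$. ∎

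## 3. Spectral Radius of $A$ for Factors of Unit Strength

### 3.1 The Entries of $A-\mathrm{Id}$

Put $B:=A-\mathrm{Id}$, where $\mathrm{Id}$ is the identity matrix. Let $1_S$ be the indicator function of a set $S$, and let $\delta$ be the Kronecker delta. If $\psi^\mu$ has unit strength, then for all edges $(\mu,i)$ and $(\nu,j)$,

$$
B_{\mu\to i,\nu\to j}=1_{I_\mu}(j)\,(1-\delta_{\mu\nu})-\delta_{ij}.
\tag{4}
$$

Indeed, for $j\ne i$ this is Eq. (3), and for $j=i$ both sides equal $-\delta_{\mu\nu}$. The first term on the right does not depend on $i$.

### 3.2 Factor Graphs with a Cycle

**Theorem 2:** If $G$ has a cycle all of whose factors have unit strength, then $1$ is an eigenvalue of $A$. In particular, $\rho(A)\ge1$.

(proof) Let the cycle be $i_1,\mu_1,i_2,\dots,i_\ell,\mu_\ell,i_{\ell+1}=i_1$. By Eq. (4), in every column $\nu\to j$,

$$
\sum_{t=1}^{\ell}\bigl(B_{\mu_t\to i_t,\,\nu\to j}-B_{\mu_t\to i_{t+1},\,\nu\to j}\bigr)
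=\sum_{t=1}^{\ell}\bigl(\delta_{i_{t+1}j}-\delta_{i_tj}\bigr)=0.
$$

The rows indexed by the $2\ell$ distinct edges of the cycle are thus linearly dependent, and $A-\mathrm{Id}$ is singular. ∎

Theorem 2 of [7] is the case in which every factor of $G$ has unit strength. Together with Proposition 1, it gives the characterization in [7, Corollary 2].

**Corollary 1:** If every factor in Eq. (1) has unit strength, then $\rho(A)<1$ if and only if $G$ is a forest.

## 4. Application to Decoding

### 4.1 The A Posteriori Distribution

Consider a binary linear code defined by the parity checks $\sum_{i\in I_\mu}x_i=0$ over $\mathbb F_2$, where $\mu=1,\dots,m$ and $|I_\mu|\ge2$. A uniformly chosen codeword is sent through a memoryless channel, and $y$ is received. By Bayes' rule,

$$
p(x\mid y)\propto\prod_{\mu=1}^m\phi^\mu(x_\mu)\prod_{i=1}^np(y_i\mid x_i),\qquad x\in\mathbb F_2^n,
\tag{5}
$$

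where $\phi^\mu$ is the indicator function of the $\mu$-th check. Sum-product decoding is the algorithm of Sect. 2.1 applied to this factorization.

### 4.2 Strength of a Parity Check

The following is a version of [7, Lemma 2]. It depends only on the support of the factor, so it covers both a parity check and its product with positive channel factors.

**Lemma 1:** Let $|I_\mu|\ge2$, let $X_k=\mathbb F_2$ for all $k\in I_\mu$, and let $c\in\mathbb F_2$. If $\psi^\mu(x_\mu)>0$ exactly when $\sum_{k\in I_\mu}x_k=c$, then $\psi^\mu$ has unit strength.

(proof) Fix distinct $i,j\in I_\mu$. Set $h_{\beta\gamma}=1$ if $\gamma$ is the all-zero tuple (the empty tuple when $|I_\mu|=2$), and $h_{\beta\gamma}=\varepsilon>0$ otherwise. As $\varepsilon\to0$,

$$
\sum_\gamma\psi^\mu_{\alpha\beta\gamma}h_{\beta\gamma}\longrightarrow\psi^\mu_{\alpha\beta0},
$$

and this limit is positive exactly when $\beta=\alpha+c$. Hence $q^h_0$ and $q^h_1$ tend to point masses at different points. Their total variation distance tends to $1$, so the supremum in Eq. (2) is $1$. ∎

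The remaining factors in Eq. (5) have a single variable each. Every factor therefore has unit strength, and Corollary 1 yields the decoding result of [7].

**Corollary 2:** For the factorization (5), with all alphabets equal to $\mathbb F_2$, we have $\rho(A)<1$ if and only if the factor graph is a forest.

Positivity of the channel factors is needed for Theorem 1, but not for Corollary 2. If $p(y_i\mid x_i)$ vanishes for one value of $x_i$, that bit is known, and one may prefer to substitute its value and delete its node. Every check that retains at least two variables still satisfies Lemma 1. The same equivalence then holds for the matrix and factor graph of the reduced model.

## 5. Conclusion

Along a cycle of unit-strength factors, the rows of $A-\mathrm{Id}$ have alternating sum zero, and this proves Shibuya's theorem. Since binary parity checks have unit strength, the condition $\rho(A)<1$ holds for the decoding factorization (5) exactly when its factor graph has no cycle.
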